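\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,times}
\usepackage[margin=.8in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Capacity-Approaching Compressive Phase Retrieval \\ of \emph{All} Sparse Signals in Quasi-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a $K$-sparse vector $x\in\CC^n$, up to a global phase, from $m$ magnitudes $y=|Ax|$, where the matrix $A$ is ours to choose. The irregular PhaseCode of Pedarsani, Lee and Ramchandran takes $4(1+\epsilon)K$ measurements and $\cO(K)$ time. Given feedback or part of the support, it finds most of the entries of a fixed signal with high probability. The limit of $4K-o(K)$ measurements, however, belongs to a harder task: recovering \emph{every} $K$-sparse signal exactly with one matrix. We solve this harder task with $4(1+\epsilon)K+\cO_\epsilon(1)$ non-adaptive measurements and a deterministic decoder that performs $\cO_\epsilon(K\log^2K)$ operations on real numbers, whatever the value of $n$. There is no error floor, no failure probability and no assumption on the signal.

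The construction also corrects errors. Its measurements come in bins of constant size. If an adversary may overwrite bins holding $E$ measurements in total, then $(1+\epsilon)(4K+2E)+\cO_\epsilon(1)$ measurements suffice, still with quasi-linear decoding. The constants $4$ and $2$ are both optimal. The decoder has two layers. The phase-retrieval layer only confines its input to a subspace of bounded dimension, and the compressive-sensing layer runs Prony's method on that entire subspace.
\end{abstract}

\section{Introduction}

In compressive phase retrieval one observes $y=|Ax|$, the entrywise magnitudes of $m$ linear measurements of a vector $x\in\CC^n$ with at most $K$ non-zero entries. The task is to find $x$ up to a unimodular factor. The problem comes from optics and crystallography, where detectors record intensity but not phase. We consider the general version, in which $A\in\CC^{m\times n}$ may be designed freely. Earlier work offers two kinds of guarantee.

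The first kind concerns a fixed signal and a random matrix. The SUPER algorithm of Cai \emph{et al.} \cite{SUPER} and a later scheme of Li and Nakos \cite{LN} use $\cO(K)$ measurements and $\cO(K\log K)$ time. Pedarsani, Lee and Ramchandran \cite{PLR} recover all but a small constant fraction of the non-zero entries from $4(1+\epsilon)K$ measurements in time $\cO(K)$. They start their decoder with an adaptive stage or with a known part of the support; the version in \cite{PYLR} assumes a uniformly random support. A second, two-layer scheme in \cite{PLR} recovers the whole signal with high probability from $6(1+\epsilon)K$ measurements. The lower bound of $4K-o(K)$ does not apply to guarantees of this kind. For instance, $2K$ generic measurements already determine almost every vector of $\CC^K$ \cite{BCE}.

The second kind is \emph{uniform}: a single matrix must work for all $K$-sparse signals. Here $4K-\cO(\log K)$ measurements are necessary \cite{HMW}, and $4K-2$ generic measurements are sufficient \cite{AT,WX}, but the proofs of sufficiency give no efficient decoder. Yapar \emph{et al.} \cite{YPB} obtain a constructive scheme with $8K-4$ measurements by applying injective phase retrieval to $2K$ linear measurements. Bodmann and Abouserie \cite{BA} combine Ramanujan graphs with Prony's method, which also handles off-grid locations, at the price of a larger constant. Kapetanovi\'c \cite{Kap} recovers almost all signals from $\cO(K)$ measurements in time polynomial in $K$.\footnote{A deterministic scheme with $4K-1$ measurements and $\cO(K^3)$ time is announced in \cite{Nakos}. As restated in \cite[Theorem 9]{LN}, its matrix is a real matrix times $2K$ rows of the discrete Fourier transform. Such a matrix gives the same magnitudes for $(x_\ell)$ and $(\bar x_{-\ell})$, so it does not determine every signal up to a global phase.}

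\subsection{Main Contribution}

We show that the number of measurements used by irregular PhaseCode is enough for exact uniform recovery in quasi-linear time. As in \cite{PLR}, the rows of $A$ are divided into \emph{bins} of equal, constant size.

\begin{theorem}\label{thm:main}
For every $0<\epsilon\le1$ there is a bin size $\beta=\cO(\epsilon^{-3})$ with the following property. For all $n\ge K\ge1$ and $e\ge0$, there are a matrix $A\in\CC^{m\times n}$ with
\[
m\le(1+\epsilon)(4K+2\beta e)+\cO(\epsilon^{-3})
\]
and a deterministic decoder that uses $\cO_\epsilon(m\log^2m)$ operations. For \emph{every} $K$-sparse $x\in\CC^n$, and every $y\in\RR^m$ that differs from $|Ax|$ in at most $e$ bins, the decoder returns $x$ up to a global phase.
\end{theorem}

For $e=0$ this gives $4(1+\epsilon)K+\cO(\epsilon^{-3})$ measurements and $\cO_\epsilon(K\log^2K)$ operations. The theorem removes the error floor, the initialization assumptions and the failure probability from the main result of \cite{PLR}. It also halves, asymptotically, the $8K-4$ measurements of \cite{YPB}. To our knowledge, no earlier uniform scheme approaches $4K$ measurements with a quasi-linear decoder. Proposition \ref{prop:lower} shows that both constants in $4K+2\beta e$ are optimal.

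There are three caveats. First, the decoder is slower than PhaseCode by a factor $\log^2K$. Its cost is that of the fast version of Prony's method, which is the best bound we know for uniform recovery from $\cO(K)$ measurements with $n$ arbitrary, even when phases are observed. Second, as in \cite{PLR}, arithmetic is exact, and we claim no stability under dense noise. Third, the constant in the running time grows rapidly with $1/\epsilon$.

We keep the two-layer architecture of \cite{PLR,YPB}, but change what one layer passes to the other. A uniform compressive-sensing layer has at least $2K$ outputs when $n\ge2K$, so a phase layer that is injective on its whole input space costs $8K-o(K)$ measurements. Our phase layer spends about two measurements per input and returns only a subspace of bounded dimension (Section \ref{sec:phase}). It is an application of the linear-algebraic list recovery of folded Reed--Solomon codes \cite{GR,GW,GHKS}. The subspace contains a continuum of candidates, and the main new step is to find the correct one in quasi-linear time (Section \ref{sec:cs}).

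\section{Problem definition}\label{sec:def}

Let the $m=\beta M$ rows of $A$ form $M$ bins of size $\beta$. We say that $y\in\RR^m$ is an \emph{observation} of $x$ if it agrees with $|Ax|$ outside at most $e$ bins. The decoder receives an observation of a $K$-sparse $x$. It must list the non-zero entries of $\gamma x$, with their indices, for some $|\gamma|=1$. The signal and the corruptions may both depend on $A$.

We count the following as single operations: real arithmetic, comparisons, and finding the roots of a polynomial whose degree is bounded in terms of $\epsilon$. PhaseCode reads an index from one inverse cosine. In the same spirit, we allow the conversions $\ell\mapsto4^\ell$ and $\xi\mapsto\operatorname{round}(\log_4\xi)$ between indices $1\le\ell\le n$ and real numbers. They are used only in Lemma \ref{lem:prony}. Replacing them by repeated squaring and binary search adds $\cO_\epsilon(K\log n)$ operations.

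The next proposition gives the capacity of the problem. It also shows that sparse-graph matrices with bounded left degree cannot solve it.

\begin{proposition}\label{prop:lower}
Suppose that every $K$-sparse signal is determined, up to a global phase, by each of its observations. Then $m\ge4K+2\beta e-\cO(\log 2K)$, and every column of $A$ has at least $K-1$ non-zero entries.
\end{proposition}

\begin{proof}
If $|Ax|$ and $|Ax'|$ differ in at most $2e$ bins, then $x$ and $x'$ have a common observation. Hence $M>2e$, and deleting $2e$ bins and all but $K$ columns leaves a matrix that does phase retrieval on all of $\CC^K$. Every such matrix has at least $4K-\cO(\log 2K)$ rows \cite{HMW}.

Suppose that column $\ell$ is non-zero in at most $K-2$ rows. These rows annihilate some $x'\ne0$ supported on $K-1$ other indices. If $u$ is the $\ell$-th unit vector, then $|A(x'+u)|=|A(x'-u)|$, a contradiction.
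\end{proof}

We identify $\CC^N$ with the polynomials in $t$ of degree less than $N$. We write $[t^j]f$ for a coefficient of $f$, and apply conjugation and $\re$ to coefficients. Products of polynomials of degree at most $N$ cost $\cO(N\log N)$ operations. Multipoint evaluation, interpolation and Pad\'e approximation cost $\cO(N\log^2N)$ \cite{GG}. We use three further standard tools.

\begin{itemize}
\item[(T1)] \emph{Approximant bases} \cite{BL,GJV}. Let $F$ be a polynomial matrix over $\RR$ or $\CC$ with $\cO_\epsilon(1)$ rows and columns. Consider the module of polynomial row vectors $p$ with $pF\equiv0 \pmod{t^\sigma}$. In $\cO_\epsilon(\sigma\log^2\sigma)$ operations one can compute a basis such that, for every $k$, each member of degree at most $k$ is a polynomial combination of the basis rows of degree at most $k$.

\item[(T2)] \emph{Dimension counting} \cite{BCR}. Dimensions of semialgebraic sets are real dimensions. A semialgebraic map does not increase dimension, and lowers it by at most the largest dimension of a fiber. Consequently, let $\cG$ be a vector space and $I\subseteq X\times\cG$ a semialgebraic set. If the slice of $I$ over each point of $X$ has codimension greater than $\dim X$ in $\cG$, then almost every element of $\cG$ lies in no slice. This way of proving injectivity in phase retrieval goes back to \cite{BCE}.

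\item[(T3)] \emph{Quantifier elimination} \cite{BPR}. Let a semialgebraic set be given by a formula with real coefficients whose length, degrees and number of variables are $\cO_\epsilon(1)$. In $\cO_\epsilon(1)$ operations one can test whether the set is empty and list its finitely many isolated points. At the same cost one can find all linear relations that hold on it among the monomials of degree $\cO_\epsilon(1)$.
\end{itemize}

\section{Phase-retrieval layer based on folded Reed--Solomon codes}\label{sec:phase}

We first fix the parameters. For an integer $h\ge2$, put
\[
L=2h+1,\qquad r=hL,\qquad b=hr,\qquad b'=b-r,\qquad \beta=2b+r,
\]
and
\begin{equation}\label{eq:param}
d=K+\Big\lceil\frac Kh\Big\rceil,\qquad
N=2d+r+\Big\lceil\frac{\beta e}2\Big\rceil+1,\qquad
M=\Big\lceil\frac h{h-1}\Big(\frac N{b'}+e\Big)\Big\rceil .
\end{equation}
We have $\beta/b'=(2h+1)/(h-1)$ and $N\le2(1+1/h)K+\beta e/2+r+4$. Therefore
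\[
m=\beta M\le\frac h{h-1}\Big(\frac{2h+1}{h-1}N+\beta e\Big)+\beta
\le\big(1+\cO(1/h)\big)(4K+2\beta e)+\cO(h^3).
\]
A suitable $h=\cO(1/\epsilon)$ gives the bounds on $m$ and $\beta$ in Theorem \ref{thm:main}. Since $Mb\ge N+eb$ and $N\ge2K+eb$, we also have
\begin{equation}\label{eq:slack}
N\le Mb\le m,\qquad (M-2e)b\ge2K.
\end{equation}

The measurement matrix is
\begin{equation}\label{eq:A}
A=BG^{-1}C,\qquad B=\operatorname{diag}(T,\dots,T)\,H .
\end{equation}
The compressive-sensing matrix $C\in\CC^{N\times n}$ and the mixing matrix $G\in\CC^{N\times N}$ are defined in Section \ref{sec:cs}. The code matrix $H\in\CC^{Mb\times N}$ evaluates a polynomial $w\in\CC^N$ at the powers of $q=\exp(2\pi\bi/(Mb))$. Its output is cut into the blocks
\[
\big(w(q^{ib}),\,w(q^{ib+1}),\dots,w(q^{ib+b-1})\big),\qquad 0\le i<M .
\]
Bin $i$ is obtained by applying a modulation matrix $T\in\CC^{\beta\times b}$ to block $i$.

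\subsection{Polynomial-Based Modulation}

A bin has only slightly more than $2b$ measurements, too few to determine every block. It does confine the block to a small subspace.

\begin{lemma}\label{lem:local}
There is an injective $T\in\CC^{\beta\times b}$ such that, for every $\eta\in\RR^\beta$, the set $\{v\in\CC^b:|Tv|=\eta\}$ spans a space $\cV(\eta)$ of complex dimension at most $L$. A basis of $\cV(\eta)$ can be computed in $\cO_\epsilon(1)$ operations.
\end{lemma}

\begin{proof}
Regard $v$ as a polynomial of degree less than $b$. Let the first $2b-1$ rows of $T$ evaluate it at $1,2,\dots,2b-1$. This makes $T$ injective. These magnitudes determine the polynomial $v\bar v$, whose degree is at most $2b-2$. If $v\ne0$, then $v$ is a scalar multiple of one of the finitely many monic divisors of $v\bar v$, and the modulus of the scalar is determined. So the solutions lie on finitely many circles; this is the classical root-flipping ambiguity. To compute $\cV(\eta)$, we interpolate, factor, and test each divisor against all of $\eta$.

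We choose the remaining $r+1$ rows generically. Let $X$ be the set of linearly independent tuples $(v_0,\dots,v_L)$ that share their first $2b-1$ magnitudes. Then $\dim X\le2b+L$. For such a tuple, the map $a\mapsto(av_0,\dots,av_L)$ on row vectors is onto $\CC^{L+1}$. Thus $|av_0|=\dots=|av_L|$ is a condition of codimension $L$ on $a$. Imposing it on all $r+1$ rows has codimension $(r+1)L>2b+L$. By (T2), for almost every choice of the rows, no $L+1$ independent vectors share all $\beta$ magnitudes.
\end{proof}

\subsection{How to combine the bins?}

The unknown phase of a bin does not affect its subspace, so the bins can be combined by linear algebra. The next proof is the argument of Guruswami and Wang \cite{GW}, carried out over $\CC$ with subspaces in place of lists. Near-linear implementations of that argument are due to Goyal \emph{et al.} \cite{GHKS}.

\begin{lemma}\label{lem:subspace}
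From any $y\in\RR^m$ one can compute, in $\cO_\epsilon(m\log^2m)$ operations, a basis of a subspace $W(y)\subseteq\CC^N$ of complex dimension less than $r$. This subspace contains every $w$ for which $|Bw|$ and $y$ differ in at most $e$ bins. The relation $w\in W(y)$ is semialgebraic.
\end{lemma}

\begin{proof}
Let $v^{i,1},\dots,v^{i,L}$ span the space that Lemma \ref{lem:local} assigns to bin $i$ of $y$, and put $\Delta=Mb'/h$. We look for polynomials $\Gamma_0,\dots,\Gamma_{r-1}$ of degree at most $\Delta$, not all zero, with
\begin{equation}\label{eq:interp}
\sum_{a=0}^{r-1}\Gamma_a(q^{ib+c})\,v^{i,j}_{c+a}=0
\qquad(0\le i<M,\ \ 0\le c<b',\ \ 1\le j\le L).
\end{equation}
There are $LMb'=r\Delta$ equations and $r(\Delta+1)$ unknowns, so a solution exists.

To find one, let $\Omega$ be the monic polynomial whose roots are the $Mb'$ points $q^{ib+c}$. Let $F_{a,j}$ be the polynomial of degree less than $Mb'$ that takes the values $v^{i,j}_{c+a}$ there. Then \eqref{eq:interp} says that $\sum_a\Gamma_aF_{a,j}-R_j\Omega=0$ for all $j$, with polynomials $R_j$ of degree at most $\Delta$. Under these degree bounds it is equivalent to impose the identities modulo $t^{\Delta+Mb'+1}$. So (T1) gives a non-zero solution $(\Gamma,R)$, and $\Gamma=0$ would force $R=0$.

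Suppose that $|Bw|$ and $y$ differ in at most $e$ bins. The polynomial
\begin{equation}\label{eq:functional}
\sum_{a=0}^{r-1}\Gamma_a(t)\,w(q^at)
\end{equation}
has degree less than $N+\Delta$. By \eqref{eq:interp}, each agreeing bin gives it $b'$ roots. By \eqref{eq:param}, $(M-e)b'\ge N+\Delta$, so the polynomial is zero.

Divide all $\Gamma_a$ by their largest common power of $t$. Then $\chi(s)=\sum_a\Gamma_a(0)s^a$ is a non-zero polynomial of degree less than $r$. The coefficient of $t^i$ in \eqref{eq:functional} is $\chi(q^i)\,[t^i]w$ plus a linear combination of lower coefficients of $w$. Define $W(y)$ by requiring this coefficient to vanish for every $i<N$ with $\chi(q^i)\ne0$. The numbers $q^i$, $i<N$, are distinct. Hence this triangular system leaves fewer than $r$ coefficients free.

For each unit assignment of the free coefficients, we solve the system by divide and conquer. On an interval of $\nu$ indices, we solve the first half, add its contribution to the second half using $r$ products of polynomials of degree at most $\nu$, and solve the second half. The total cost is $\cO_\epsilon(N\log^2N)$.

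The whole procedure is deterministic and makes a bounded number of arithmetic operations, comparisons and root extractions. Its input--output relation is therefore semialgebraic.
\end{proof}

\section{Compressive-sensing layer based on Prony's method \\ with unknown parameters}\label{sec:cs}

We take $C$ to be the Vandermonde matrix with the real nodes $4^\ell$:
\[
Cx=\sum_{\ell=1}^n\frac{x_\ell}{1-4^\ell t}\bmod t^N .
\]
Any $2K$ columns of $C$ are linearly independent. Let $\cS=\{Cx: x\text{ is $K$-sparse}\}$, so that $\dim\cS=2K$. If $x$ is supported in a set $J$ of size $K$, put $Q_J=\prod_{\ell\in J}(1-4^\ell t)$. Then $Z=Cx$ satisfies
\begin{equation}\label{eq:key}
Q_JZ\equiv P\pmod{t^N}\qquad\text{for some $P$ with }\deg P<K .
\end{equation}
A single candidate $Z$ is handled by the usual form of Prony's method.

\begin{lemma}\label{lem:prony}
Given $Z\in\CC^N$, one can decide whether $Z\in\cS$, and if so find the $K$-sparse $x$ with $Cx=Z$, in $\cO(N\log^2N)$ operations.
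\end{lemma}

\begin{proof}
Suppose that $Z=Cx$, where $x$ has support $\ell_1>\dots>\ell_k$. Pad\'e approximation from the first $2K$ coefficients gives $\sum_\ell x_\ell/(1-4^\ell t)$ as a reduced fraction $P/Q$ with $Q=\prod_j(1-4^{\ell_j}t)$. Let $\sigma_j=|[t^j]Q|$. The term of $\sigma_j$ indexed by $i_1<\dots<i_j$ is at most $4^{-\sum_a(i_a-a)}$ times the largest term. Summing over the partitions $(i_a-a)_a$ gives
\[
1\le\frac{\sigma_j}{4^{\ell_1+\dots+\ell_j}}\le\prod_{i\ge1}(1-4^{-i})^{-1}\le\frac32 .
\]
Hence $\ell_j$ is the integer nearest to $\log_4(\sigma_j/\sigma_{j-1})$. The values $x_\ell=-4^\ell P(4^{-\ell})/Q'(4^{-\ell})$ follow by multipoint evaluation.

On an arbitrary input we run the same steps, and reject if one of them is undefined or produces an invalid index. Finally we check that $Cx=Z$, by summing the fractions along a balanced tree and expanding the result modulo $t^N$.
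\end{proof}

We need to search a subspace instead of testing a single vector. For this we relax $\cS$ to a set defined without reference to the nodes. The relaxation retains the fact that $Q_J$ is \emph{real}. Thus the real and imaginary parts of $Z$ share one denominator, as in the decoding of interleaved Reed--Solomon codes \cite{BKY}. Define
\[
\Sigma=\big\{Z\in\CC^N:\ \text{some real }Q\ne0\text{ with }\deg Q\le d\text{ has }[t^j](QZ)=0\text{ for }d\le j<N\big\}.
\]
This set is invariant under complex scaling. We first show that the decoder's subspace meets $\Sigma$ in at most two lines, and then turn this fact into an algorithm. The first part rests on a bound for sums that stay in $\Sigma$.

\begin{lemma}\label{lem:dim}
Let $\Pi=\{(Z_0,Z_1)\in\cS\times\Sigma:\ Z_0+Z_1\in\Sigma\}$. Then $\dim\Sigma\le3d$ and $\dim\Pi\le4d$.
\end{lemma}

\begin{proof}
Regard a polynomial of degree at most $a$ as a binary form of degree $a$, so that a deficit in degree is a root at infinity. The pairing $(Z,F)\mapsto[t^{N-1}](ZF)$ on $\CC^N$ is non-degenerate. For a non-zero form $Q$ of degree $a$, let $S(Q)$ be the annihilator of the forms of degree $N-1$ that are divisible by $Q$. The annihilator of an intersection is the sum of the annihilators, so
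\[
\dim_\CC S(Q)=\min(a,N),\qquad S(Q)+S(\tilde Q)=S(\operatorname{lcm}(Q,\tilde Q)).
\]
Explicitly, $Z\in S(Q)$ means that $[t^j](QZ)=0$ for $a\le j<N$. Thus $\Sigma$ is the union of the $S(Q)$ over real forms of degree $d$. Up to scaling these forms have $d$ real parameters, and $\dim\Sigma\le d+2d$. By \eqref{eq:key}, $\cS$ is covered by the finitely many spaces $S(Q_J)$, with $Q_J$ of degree $K$.

Fix $J$ and an integer $a$ with $d\le a\le K+2d$. Consider real forms $Q_1,Q_2$ of degree $d$ for which $\Lambda=\operatorname{lcm}(Q_J,Q_1,Q_2)$ has degree $a$. The quotient $\Lambda/Q_J$ is a real form of degree $a-K$, and $\Lambda$ has finitely many divisors up to scaling. So these pairs $(Q_1,Q_2)$, up to scaling, form a set of dimension at most $a-K$. For each pair, the map
\[
S(Q_J)\times S(Q_1)\times S(Q_2)\to S(\Lambda),\qquad(Z_0,Z_1,Z_2)\mapsto Z_0+Z_1-Z_2,
\]
is onto. Its kernel has complex dimension $K+2d-\min(a,N)$. The corresponding part of $\Pi$ therefore has dimension at most
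\[
(a-K)+2\big(K+2d-\min(a,N)\big).
\]
For $a\le N$ this equals $K+4d-a\le K+3d$. For $a>N\ge2d$ it is at most $2K+2d$. Both bounds are at most $4d$.
\end{proof}

\subsection{Mixing Between the Layers}

The matrix $G$ has to act like a generic matrix on triples of vectors, and it has to be fast to apply. Given polynomials $g_0,g_1,g_2$ of degree at most $2N-2$, define
\[
[t^i](Gw)=[t^{N-1+i}]\sum_{a=0}^2g_a(t)\,w(q^at),\qquad0\le i<N .
\]
Let $\cG$ be the vector space of these matrices. Each of them can be applied in $\cO(N\log N)$ operations. Because \eqref{eq:A} contains $G^{-1}$, the decoder only ever multiplies by $G$.

The next lemma says that $\cG$ is $3$-transitive in the sense of \cite{DMR}. Spaces of this type are known from low-rank recovery \cite{FS}, and the proof uses the folded Wronskian criterion of \cite{GK}.

\begin{lemma}\label{lem:trans}
If $w_0,\dots,w_j\in\CC^N$ are linearly independent and $j\le2$, then $G\mapsto(Gw_0,\dots,Gw_j)$ maps $\cG$ onto $(\CC^N)^{j+1}$.
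\end{lemma}

\begin{proof}
Suppose that $\sum_{c,i}\lambda_{c,i}[t^i](Gw_c)=0$ for all $G\in\cG$. With $\Lambda_c=\sum_i\lambda_{c,i}t^{N-1-i}$, this reads
\[
[t^{2N-2}]\sum_ag_a(t)\sum_c\Lambda_c(t)\,w_c(q^at)=0 .
\]
The $g_a$ are arbitrary and each inner sum has degree at most $2N-2$, so each inner sum is zero. It remains to see that $\det\big(w_c(q^at)\big)_{0\le a,c\le j}\ne0$. After a change of basis, the $w_c$ are monic of distinct degrees $k_c<N$. The leading coefficient of the determinant is then the Vandermonde determinant $\det(q^{ak_c})\ne0$. Hence all $\Lambda_c$ vanish.
\end{proof}

\begin{lemma}\label{lem:generic}
Almost every $G\in\cG$ is invertible and has the following properties. For every $K$-sparse $x\ne0$ and every observation $y$ of $x$:
\begin{enumerate}
\item[(a)] $Ax$ is non-zero in more than $2e$ bins;
\item[(b)] $GW(y)\cap\cS$ is the complex line spanned by $Cx$;
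\item[(c)] $GW(y)\cap\Sigma$ is contained in the union of two complex lines through the origin.
\end{enumerate}
\end{lemma}

\begin{proof}
The choice $g_0=t^{N-1}$, $g_1=g_2=0$ gives the identity, so almost every $G$ is invertible.

We define three semialgebraic sets that do not depend on $G$. Let $X_0$ consist of the $w\ne0$ for which $Hw$ vanishes on at least $M-2e$ blocks. By \eqref{eq:slack}, $\dim X_0\le2N-4K$. For $j=1,2$, let $X_j$ consist of the linearly independent tuples $(w_0,\dots,w_j)$ such that $w_1,\dots,w_j\in W(y)$ for some $y$ that differs from $|Bw_0|$ in at most $e$ bins. Choosing first $w_0$, then $y$, and then the other vectors shows that
\[
\dim X_j\le2N+\beta e+2rj .
\]
By Lemmas \ref{lem:dim} and \ref{lem:trans}, the following conditions on $G$ have at least the stated codimensions.
\[
\begin{array}{lll}
\text{tuple}&\text{condition}&\text{codimension}\\ \hline
w_0\in X_0&Gw_0\in\cS&2N-2K\\
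(w_0,w_1)\in X_1&(Gw_0,Gw_1)\in(\cS\times\cS)\cup\Pi&4N-4d\\
(w_0,w_1,w_2)\in X_2\quad&(Gw_0,Gw_1,Gw_2)\in\cS\times\Sigma\times\Sigma\quad&6N-8d
\end{array}
\]
By \eqref{eq:param}, $2N>4d+2r+\beta e$. So in each row the codimension exceeds $\dim X_j$. By (T2), almost every $G$ satisfies none of these conditions, for any tuple.

Fix such a $G$. Put $Z_0=Cx\neq0$ and $w_0=G^{-1}Z_0$, so that $Ax=Bw_0$. By Lemma \ref{lem:subspace}, $Z_0\in GW(y)$. The first row and the injectivity of $T$ give (a). The second row gives (b).

If (c) fails, there are $Z_1,Z_2\in GW(y)\cap\Sigma$ such that $Z_0,Z_1,Z_2$ span three distinct lines. By the third row these vectors are linearly dependent. Hence $Z_2=\alpha_0Z_0+\alpha_1Z_1$ with $\alpha_0\alpha_1\ne0$. Then $(Z_0,(\alpha_1/\alpha_0)Z_1)\in\Pi$, which the second row excludes.
\end{proof}

This completes the design of $A$. If the last $r+1$ rows of $T$ and the coefficients of the $g_a$ are independent complex Gaussians, then Lemmas \ref{lem:local} and \ref{lem:generic} hold with probability one. The decoder stores only $T$, $q$ and the $g_a$.

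\subsection{How to search the subspace in quasi-linear time?}

Let $Z_\theta\in\CC^N$ be an affine function of $\theta\in\RR^p$, with $p\le2r$, and assume that
\begin{equation}\label{eq:finite}
\Theta=\{\theta\in\RR^p:Z_\theta\in\Sigma\}\quad\text{is finite.}
\end{equation}
We want the parameters for which $Z_\theta\in\cS$. At these parameters a Hankel matrix drops rank, and there are general algorithms for problems of this kind \cite{HNS,JLV}. The relevant minors have degree about $K$ in $\theta$, and are too large to write down in quasi-linear time. We use the gap $d-K\ge K/h$ to produce equations of \emph{bounded} degree instead. The method is a linearization in $\theta$ in the style of Macaulay matrices, arranged so that each equation comes from one call to (T1).

Fix an integer $D_0=D_0(h)$ with $(1+1/h)^{D_0}>(D_0+1)^{2r}$.

\begin{lemma}\label{lem:equation}
Assume \eqref{eq:finite}. Let $Y\subseteq\RR^p$ be a non-empty semialgebraic set without isolated points, given as in (T3). In $\cO_\epsilon(N\log^2N)$ operations one can find a real polynomial $\psi(\theta)$ of degree at most $D_0$ that is not identically zero on $Y$, but vanishes at every $\theta\in Y$ with $Z_\theta\in\cS$.
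\end{lemma}

\begin{proof}
Let $\cF_D$ be the space of functions on $Y$ given by real polynomials of degree at most $D$, and let $f_D=\dim\cF_D$. We have $f_0=1$ and $f_{D_0}\le(D_0+1)^{2r}$. So some $D<D_0$ has $f_{D+1}<(1+1/h)f_D$, and hence
\begin{equation}\label{eq:growth}
Kf_{D+1}<d\,f_D .
\end{equation}
Put $\tau=N-d$. Let $U_\theta(t)$ range over the complex polynomials of degree less than $\tau$ whose coefficients have real and imaginary parts in $\cF_D$. Consider the real-linear map
\[
\Phi:\ U\longmapsto\big([t^j]\re(U_\theta Z_\theta)\big)_{\tau\le j<N}\in\cF_{D+1}^{\,d}.
\]

First, we show that $\operatorname{rank}\Phi\ge df_D$. Fix $\theta\notin\Theta$. The map $u\mapsto([t^j]\re(uZ_\theta))_{\tau\le j<N}$, on complex polynomials $u$ of degree less than $\tau$, is onto $\RR^d$. Otherwise some real $Q\ne0$ of degree less than $d$ would satisfy $\re\,[t^{N-1}](QuZ_\theta)=0$ for all $u$. Taking $u=t^i$ and $u=\bi t^i$ would give $[t^j](QZ_\theta)=0$ for $d\le j<N$, that is, $Z_\theta\in\Sigma$.

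Since $Y$ has no isolated points, $Y\setminus\Theta$ is dense in $Y$. So no non-zero function in $\cF_D$ vanishes on $Y\setminus\Theta$. We can therefore choose $f_D$ points of $Y\setminus\Theta$ at which evaluation is an isomorphism $\cF_D\to\RR^{f_D}$. The polynomials $U_\theta$ at these points can be prescribed independently. Thus $\Phi$, followed by evaluation at these points, is onto $\RR^{df_D}$, which proves the claim.

Second, we extract an equation. The first $K$ components of $\Phi$ together have rank at most $Kf_{D+1}$, which is less than $\operatorname{rank}\Phi$ by \eqref{eq:growth}. So for some $U$ these components vanish while $\Phi(U)\ne0$. Put $V_\theta=\re(U_\theta Z_\theta)\bmod t^\tau$. Then
\begin{equation}\label{eq:approx}
\re(U_\theta Z_\theta)-V_\theta\equiv0\pmod{t^{\tau+K}},\qquad
\re(U_\theta Z_\theta)-V_\theta\not\equiv0\pmod{t^N},
\end{equation}
as polynomials with coefficients in $\cF_{D+1}$.

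Take any pair $(U,V)$ of degree less than $\tau$ that satisfies \eqref{eq:approx}. Let $\psi\in\cF_{D+1}$ be a non-zero coefficient of $\re(U_\theta Z_\theta)-V_\theta$ of index less than $N$. Suppose that $\theta\in Y$ and $Z_\theta\in\cS$, and take $Q_J$ and $P$ from \eqref{eq:key}. Since $Q_J$ is real,
\[
Q_J\big(\re(U_\theta Z_\theta)-V_\theta\big)\equiv\re(U_\theta P)-Q_JV_\theta\pmod{t^N}.
\]
The right side has degree less than $\tau+K$ and is divisible by $t^{\tau+K}$, so it is zero. As $Q_J(0)=1$, it follows that $\re(U_\theta Z_\theta)-V_\theta\equiv0\pmod{t^N}$ at this $\theta$. In particular $\psi(\theta)=0$.

Finally, we compute such a pair. By (T3) we find $D$, monomial bases of $\cF_D$ and $\cF_{D+1}$, and the matrices of multiplication by $1,\theta_1,\dots,\theta_p$ from the first space to the second. In these bases, $(U,V)$ is a row vector of $2f_D+f_{D+1}$ real polynomials in $t$. The expression $\re(UZ)-V$ is its product with a known polynomial matrix that has $f_{D+1}$ columns. Apply (T1) with $\sigma=\tau+K$. If every basis row of degree less than $\tau$ satisfied the congruence modulo $t^N$, so would all their polynomial combinations, and \eqref{eq:approx} would have no solution of degree less than $\tau$. Hence one of these rows satisfies \eqref{eq:approx}. We find it, and $\psi$, with $\cO_\epsilon(1)$ polynomial multiplications.
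\end{proof}

\begin{corollary}\label{cor:list}
Assume \eqref{eq:finite}. In $\cO_\epsilon(N\log^2N)$ operations one can compute a list of $\cO_\epsilon(1)$ points that contains every $\theta\in\RR^p$ with $Z_\theta\in\cS$.
\end{corollary}

\begin{proof}
Start with $Y=\RR^p$ and repeat the following round. Move the isolated points of $Y$ to the list. They are finite in number, so the remaining set has no isolated points. If it is empty, stop. Otherwise intersect it with $\{\psi=0\}$, where $\psi$ comes from Lemma \ref{lem:equation}.

A point with $Z_\theta\in\cS$ stays in $Y$ until it is listed. Each new $\psi$ is non-zero somewhere on a set where all earlier ones vanish, so these polynomials are linearly independent. Hence at most $(D_0+1)^{2r}$ of them are produced. In particular, every set $Y$ that occurs has a description of size $\cO_\epsilon(1)$, and (T3) applies throughout.
\end{proof}

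We can now assemble the decoder.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $A$ from \eqref{eq:A}, with $T$ from Lemma \ref{lem:local} and $G$ from Lemma \ref{lem:generic}. The number of rows was bounded in Section \ref{sec:phase}. Given an observation $y$ of a $K$-sparse $x$, the decoder does the following.

\begin{enumerate}
\item If $y$ is non-zero in at most $e$ bins, it outputs $0$. By Lemma \ref{lem:generic}(a), this happens exactly when $x=0$.

\item It computes a basis $w^1,\dots,w^k$ of $W(y)$, where $k<r$, and the vectors $Z^i=Gw^i$.

\item For each $j\le k$, it applies Corollary \ref{cor:list} to the family
\[
Z_\theta=Z^j+\sum_{i>j}(\theta_i+\bi\theta_i')Z^i .
\]
Every complex line of $GW(y)$ is represented exactly once in these $k$ families. So Lemma \ref{lem:generic}(c) gives \eqref{eq:finite}, and one of the listed vectors is a non-zero multiple of $Cx$.

\item It applies Lemma \ref{lem:prony} to the listed vectors until one is accepted. By Lemma \ref{lem:generic}(b), the result is $\hat x=\gamma x$ for some $\gamma\ne0$.

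\item It computes $A\hat x=Bw$, where $w$ is the combination of the $w^i$ that corresponds to the accepted vector. In each bin where $A\hat x$ is non-zero, it divides the norm of $y$ by the norm of $A\hat x$. There are more than $2e$ such bins, and all but at most $e$ of the ratios equal $1/|\gamma|$. The decoder outputs $\hat x$ times the median ratio, which is $(\gamma/|\gamma|)x$.
\end{enumerate}
Since $N\le m$, each step takes $\cO_\epsilon(m\log^2m)$ operations.
\end{proof}

\section{Conclusion}

We have shown that $4(1+\epsilon)K+\cO_\epsilon(1)$ non-adaptive magnitudes determine every $K$-sparse complex signal through a deterministic decoder with $\cO_\epsilon(K\log^2K)$ operations. The limit of $4K-o(K)$ is thus approached by a fast algorithm in the setting where it is a true limit. Corrupted bins can be corrected at the asymptotically optimal price of two further measurements for each one they contain. Prony's method with known phases uses $2K$ complex numbers, that is, $4K$ real numbers. In exact arithmetic, losing the phases therefore costs only a factor $1+\epsilon$ in data and a constant factor in time.

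Several questions remain open. We do not know whether the factor $\log^2K$ can be removed for uniform recovery. Doing so would also give a linear-time uniform decoder for ordinary compressive sensing with $\cO(K)$ rows. Our decoder enumerates divisors inside each bin and uses quantifier elimination, and a running time polynomial in $1/\epsilon$ would require replacing both. Finally, an isolated corrupted measurement is charged for its whole bin, and it would be interesting to keep the constant $2$ when errors are counted one by one.

\end{document}
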